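# On Which Arm Sets Is the Weighted Strategy Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounting old observations is a simple way to run a linear bandit algorithm under drift. For the resulting algorithm, LB-WeightUCB, the best known dynamic regret is $\tilde O(P_T^{1/4}T^{3/4})$, where $P_T$ is the path length and $T$ the horizon. Optimistic algorithms with a fixed forgetting rule are known to reach the minimax rate $P_T^{1/3}T^{2/3}$ only with orthogonal arms. We ask how the true regret of the unmodified algorithm depends on the arm set. It attains the minimax exponents on *every finite set and every polytope*, and it attains $\tilde O(P_T^{2/7}T^{5/7})$ on Euclidean balls. On $K$ equally spaced unit vectors in the plane, its worst-case regret under the best discount factor is
$$\tilde\Theta\big(\min\{K^{1/3}P_T^{1/3}T^{2/3},\ P_T^{2/7}T^{5/7}\}\big).$$
The exponent of $T$ is therefore $2/3$ on each polygon and exactly $5/7$ on the circle. In the hard instance, rewards slowly grow and the algorithm walks away from an almost fixed best arm.

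## 1 INTRODUCTION

In a non-stationary linear bandit, arm $x$ has mean reward $x^\top\theta_t$, and the parameter travels a total distance $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$. Sliding windows (Cheung et al., 2019), weights (Russac et al., 2019) and restarts (Zhao et al., 2020) were first claimed to attain the minimax rate $P_T^{1/3}T^{2/3}$. Those proofs assumed that least squares does not amplify drift, which is false (Touati and Vincent, 2020; Zhao and Zhang, 2021). The repaired bounds scale as $P_T^{1/4}T^{3/4}$. Wang, Zhao and Zhou (2023) obtained this rate with a single covariance matrix, using the algorithm LB-WeightUCB.

Their analysis bounds the drift bias at an arm by its confidence width times a drift term. It then replaces the width by its largest possible value, which discards all information about the arm set. In stationary problems this information does not affect the $\sqrt T$ guarantee. We ask whether it matters under drift: *on which arm sets is LB-WeightUCB already optimal, and what does it lose on the others?*

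**Table 1.** Dynamic regret of LB-WeightUCB with a tuned discount factor, omitting logarithms and an additive $d\sqrt T$. The condition number $\chi$ is defined in (2).

| Arm set | Wang et al. (2023) | Our results |
|---|---|---|
| Finite set or polytope | $d^{3/4}P_T^{1/4}T^{3/4}$ | $\chi^{1/3}d^{2/3}P_T^{1/3}T^{2/3}$ (Theorem 1) |
| Euclidean ball | $d^{3/4}P_T^{1/4}T^{3/4}$ | $d^{5/7}P_T^{2/7}T^{5/7}$ (Theorem 2) |
| Regular $K$-gon | $P_T^{1/4}T^{3/4}$ | $\min\{K^{1/3}P_T^{1/3}T^{2/3},P_T^{2/7}T^{5/7}\}$, tight (Theorem 3) |
| Circle | $P_T^{1/4}T^{3/4}$ | $P_T^{2/7}T^{5/7}$, tight (Theorem 3) |

**Our Results.** Two mechanisms limit the amplification of drift. (i) On a finite set, the estimator is an average of interpolants, so the amplification is at most a constant $\chi$, whatever the weights. (ii) On a smooth set, optimism forces exploration in every direction. We then prove (iii) that both analyses are tight in the plane, by a lower bound covering every discount factor. In particular, refining a discretization of the circle makes the algorithm polynomially worse, although the minimax rate does not change.

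## 2 RELATED WORK

**Non-stationary Linear Bandits.** The closest upper bounds are those of Cheung et al. (2022) and Faury et al. (2021), who recover the exponent $2/3$ when the arms lie along orthogonal directions. Theorem 1 extends this exponent to arbitrary finite sets. The journal version of the weighted analysis retains $3/4$ (Wang et al., 2026). The counterexamples cited above refute a step of a proof, but do not give regret lower bounds.

Other algorithms reach $2/3$ on general arm sets, through randomized change detection (Wei and Luo, 2021) or aggregation over misspecification levels (Hu et al., 2026). Our subject is the performance of discounting itself, and we claim no new minimax rate.

**Geometry of Least Squares.** Weighted least-squares solutions are bounded uniformly over the weights (Stewart, 1989; Todd, 1990) and are convex combinations of basic solutions (Ben-Tal and Teboulle, 1990). Our $\chi$ is a relative of the circuit imbalance from linear programming (Dadush et al., 2020). The identity behind Lemma 1 is a form of the determinantal formula of Mutný et al. (2020). Banerjee and Gopalan (2023) used the convex hull property for stationary misspecified bandits.

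**Curved Arm Sets.** In stationary problems, curvature makes the smallest eigenvalue of the design grow like the square root of the sample size (Banerjee et al., 2023; Fan et al., 2025). Lemma 2 gives a deterministic counterpart that holds under arbitrary drift.

## 3 FINITE ARM SETS

### 3.1 Problem Setting

The arm set $\mathcal X$ is a compact subset of the Euclidean unit ball of $\mathbb R^d$. The learner plays $X_t\in\mathcal X$ and observes $r_t=X_t^\top\theta_t+\eta_t$, where $\|\theta_t\|_2\le1$ and $\eta_t$ is conditionally 1-sub-Gaussian. Write
$$\mathrm{reg}_t=\max_{x\in\mathcal X}x^\top\theta_t-X_t^\top\theta_t,\qquad R_T=\sum_{t\le T}\mathrm{reg}_t .$$

We study LB-WeightUCB with its prescribed regularizer $\lambda=d$ and confidence level $T^{-2}$. Given $\gamma\in(0,1)$, it computes
$$M_t=\sum_{s\le t}\gamma^{t-s}X_sX_s^\top,\qquad V_t=dI+M_t,\qquad \hat\theta_t=V_{t-1}^{-1}\sum_{s<t}\gamma^{t-1-s}r_sX_s,$$
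and plays a maximizer over $\mathcal X$ of
$$F_t(x)=x^\top\hat\theta_t+\beta_{t-1}\|x\|_{V_{t-1}^{-1}},\qquad \beta_t=\sqrt d+\sqrt{4\log T+d\log\Big(1+d^{-2}\textstyle\sum_{j=0}^{t-1}\gamma^{2j}\Big)}.\tag{1}$$

Throughout, $W=1/(1-\gamma)$ is the effective memory, $\ell=\log T$, and $c,C$ are positive absolute constants. We also write
$$w_t=\|X_t\|_{V_{t-1}^{-1}},\qquad \sigma_t=\max_{x\in\mathcal X}\|x\|_{V_{t-1}^{-1}},\qquad U_t=F_t(X_t).$$
Tuned values of $W$ are clipped to $[2,T]$.

### 3.2 Estimation Error and Regret Guarantee

Let $\mathcal X$ be finite. For a linearly independent $B\subseteq\mathcal X$, let $\alpha^B(x)$ be the coefficient vector, in the basis $B$, of the orthogonal projection of $x$ onto $\mathrm{span}(B)$. Define
$$\chi=\max_{x\in\mathcal X}\max_B\|\alpha^B(x)\|_1<\infty .\tag{2}$$

**Lemma 1.** *Let $x,x_1,\dots,x_k\in\mathcal X$, let $\lambda,\pi_1,\dots,\pi_k>0$, and put $V=\lambda I+\sum_s\pi_sx_sx_s^\top$. Then $\sum_s\pi_s|x^\top V^{-1}x_s|\le\chi$. No smaller constant has this property.*

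**Theorem 1.** *For finite $\mathcal X$ and $2\le W\le T$, with probability at least $1-1/T$,*
$$R_T\le C\ell\big(dT/\sqrt W+\chi WP_T\big).$$
*Choosing $W=(dT/(\chi P_T))^{2/3}$ gives $R_T=\tilde O\big(d\sqrt T+\chi^{1/3}d^{2/3}P_T^{1/3}T^{2/3}\big)$.*

The proofs are in Appendix A. They apply unchanged when an adaptively chosen subset of $\mathcal X$ is available in each round. Since $F_t$ is convex, the theorem also covers polytopes, provided ties are broken in favor of vertices. The exponents of $P_T$ and $T$ are optimal on every set with at least two arms (Lemma 9).

**Remark 1.** Orthonormal arms have $\chi=1$. If the arms are a common multiple of the rows of an integer matrix with all minors in $[-\Delta,\Delta]$, then $\chi\le d\Delta$ (Appendix A.2). Thus $\chi\le d$ for pairwise comparisons $e_i-e_j$ on any graph, and for indicators of intervals.

## 4 SMOOTH ARM SETS

### 4.1 Problem Setting

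Suppose that the origin is interior to $\mathrm{conv}(\mathcal X)$, and let $\|\cdot\|_{\mathcal X}$ be the gauge of this hull. Its modulus of smoothness is
$$\varrho(\tau)=\sup_{x,y\in\mathcal X}\tfrac12\big(\|x+\tau y\|_{\mathcal X}+\|x-\tau y\|_{\mathcal X}\big)-1 .$$
Centered ellipsoids have $\varrho(\tau)\le\tau^2/2$. Rescaled $\ell_p$ balls with $1<p<\infty$ have $\varrho(\tau)=O_p(\tau^{\min\{p,2\}})$.

### 4.2 Estimation Error and Regret Guarantee

On a smooth set, the width of the selected arm controls the width of every arm.

**Lemma 2.** *For every history and every $\tau>0$,*
$$\sigma_t\le\frac{w_t}{\tau}+\frac{U_t\,\varrho(\tau)}{\beta_{t-1}\tau}.$$

**Theorem 2.** *For $2\le W\le T$ and $\tau\in(0,1]$, with probability at least $1-1/T$,*
$$R_T\le C\ell\left(\frac{dT}{\sqrt W}+\frac{\sqrt d\,WP_T}{\tau}\Big(1+\frac{\sqrt W\varrho(\tau)}{d}\Big)\right).$$
*If $\varrho(\tau)=O(\tau^q)$, then choosing $W=d^2\big(T/(d^{5/2}P_T)\big)^{2q/(3q+1)}$ gives*
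$$R_T=\tilde O\Big(d\sqrt T+(d^{5/2}P_T)^{\frac q{3q+1}}\,T^{\frac{2q+1}{3q+1}}\Big).$$

The exponent of $T$ is below $3/4$ whenever $q>1$, and it equals $5/7$ for Euclidean balls. The proofs are in Appendix B.

## 5 POLYGONS AND THE CIRCLE

### 5.1 Problem Setting

For $K\ge3$, let $\mathcal X_K=\{(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K):0\le j<K\}$. Let $\mathcal X_\infty$ be the unit circle. Two linearly independent arms have determinant at least $\sin(\pi/K)\ge2/K$ in absolute value. The hull contains the disc of radius $\cos(\pi/K)\ge1/2$. These facts give
$$\chi\le K,\qquad \varrho(\tau)\le\frac{1+\tau^2/2}{\cos(\pi/K)}-1\le\tau^2+\frac{10}{K^2}.\tag{3}$$
Apply Theorem 1 if $K\le W^{1/4}$, and Theorem 2 with $\tau=W^{-1/4}$ otherwise. With probability at least $1-1/T$,
$$R_T\le C\ell\big(T/\sqrt W+P_TW\min\{K,W^{1/4}\}\big).\tag{4}$$

### 5.2 Lower Bound and Exact Rate

The algorithm does incur the amplification factor in (4).

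**Lemma 3.** *Let $T$ exceed an absolute constant, and suppose that $P\ge1$, $K\ge\ell^{10}$, $W\ge\ell^{40}$ and $W^{5/4}\le T/P$. For any i.i.d. 1-sub-Gaussian noise, there is a fixed parameter sequence with $P_T\le P$ on which*
$$\mathbb E R_T\ge c\,PW\min\{K,W^{1/4}\}/\ell^5 .$$
*Along this sequence the best arm stays within angle $O(\ell^{-6})$ of $e_1$.*

**Theorem 3.** *Let $3\le K\le\infty$ and $1\le P\le T$, with $T$ exceeding an absolute constant. Let the noise be standard Gaussian, and set*
$$\mathfrak R=\min\{K^{1/3}P^{1/3}T^{2/3},\ P^{2/7}T^{5/7}\}.$$
*On $\mathcal X_K$, LB-WeightUCB satisfies*
$$\frac{c\,\mathfrak R}{\log^5T}\le\inf_{\gamma\in(0,1)}\ \sup_{\theta_{1:T}:\,P_T\le P}\mathbb E R_T\le C\,\mathfrak R\log T,$$
*where the parameter sequences are fixed before play.*

Hence neither the power of $\chi$ in Theorem 1 nor the exponent $5/7$ in Theorem 2 can be reduced in general. The proofs are in Appendix C.

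## 6 LOWER BOUND FRAMEWORK

*Proof Sketch of Lemma 3.* Let $\theta_t=y_te_1/2$ with $y_t$ slowly increasing, so that $e_1$ is always optimal. Describe an arm by its slope $z=x_2/x_1$. Without noise, weighted least squares amounts to regressing $y_s$ on $z_s$.

Suppose that the learner has recently moved towards larger $z$. Both $y_s$ and $z_s$ then increase with time, and the regression credits the rising reward to the change of arm. The learner moves further, which sustains the correlation.

The bonus, the noise and the discreteness of the arms perturb the selected slope by only $\tilde O(\delta)$, where $\delta=W^{-1/4}+1/K$. Growth slightly faster than this per $W$ rounds keeps the motion going. A constant path length therefore causes constant per-round regret for about $W/\delta$ rounds. A small sideways change of the parameter starts the motion. ∎

**Remark 2.** Hill-climbing controllers for solar panels are known to move the wrong way as sunlight increases (Hussein et al., 1995). Lemma 3 shows that the same confounding affects optimistic least squares, and (4) shows that the construction extracts the largest possible loss, up to logarithms.

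## 7 CONCLUSION

The regret exponent of LB-WeightUCB depends on the arm set. It is $2/3$ on every polytope and $5/7$ on the circle, and regular polygons pass between the two regimes at $K\approx(T/P_T)^{1/7}$.

Our tuned bounds require a known path-length budget. The lower bound is planar, uses the radius and regularizer in (1), and is asymptotic, so it says nothing about short experiments. Tightness of Theorem 2 for $q<2$, and for balls of higher dimension, remains open.

## A Analysis of Finite Arm Sets

### A.1 Review of the Estimation Error Decomposition

We use the bias–variance split of Wang et al. (2023). Define
$$\xi_t=\sum_{s<t}\gamma^{t-1-s}\eta_sX_s,\qquad B_t(\vartheta)=\sum_{s<t}\gamma^{t-1-s}X_sX_s^\top(\theta_s-\vartheta),$$
$$A_t(\vartheta)^2=\sum_{s<t}\gamma^{t-1-s}\big(X_s^\top(\theta_s-\vartheta)\big)^2 .$$
For every $\vartheta$,
$$V_{t-1}(\hat\theta_t-\vartheta)=B_t(\vartheta)+\xi_t-d\vartheta,\qquad \|B_t(\vartheta)\|_{V_{t-1}^{-1}}\le A_t(\vartheta).\tag{5}$$
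The inequality follows from $|x^\top B_t(\vartheta)|\le\|x\|_{M_{t-1}}A_t(\vartheta)$. It therefore also holds with $M_{t-1}^{-1}$, when that inverse exists.

Let $\mathcal E$ be the event that $\|\xi_t\|_{V_{t-1}^{-1}}\le\beta_{t-1}-\sqrt d$ for all $t\le T$. By Lemma 7, $\mathbb P(\mathcal E)\ge1-1/T$. Abbreviate $B_t=B_t(\theta_t)$ and $A_t=A_t(\theta_t)\le2\sqrt W$. On $\mathcal E$, equation (5) gives
$$|x^\top(\hat\theta_t-\theta_t)|\le|x^\top V_{t-1}^{-1}B_t|+\beta_{t-1}\|x\|_{V_{t-1}^{-1}}.$$
Apply this to $X_t$ and to an optimal arm, and use the selection rule:
$$\mathrm{reg}_t\le2\beta_{t-1}w_t+2\max_{x\in\mathcal X}|x^\top V_{t-1}^{-1}B_t|\le2\beta_{t-1}w_t+2\sigma_tA_t,\tag{6}$$
$$U_t\le X_t^\top\theta_t+(2\beta_{t-1}+A_t)w_t.\tag{7}$$
Since $\beta_t\le C\sqrt{d\ell}$, Lemma 8 gives, for $2\le W\le T$,
$$\sum_t\beta_{t-1}w_t\le C\ell\,dT/\sqrt W.\tag{8}$$
From now on $n=\lceil8W\ell\rceil$, so that $\gamma^{n}\le T^{-8}$.

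### A.2 Proof of Lemma 1

Let $Y$ have rows $x_s^\top$, and put $G=YY^\top$ and $\Lambda=\mathrm{diag}(\lambda/\pi_s)$. The vector with entries $\alpha_s=\pi_sx_s^\top V^{-1}x$ satisfies $(G+\Lambda)\alpha=Yx$. Every square matrix $Q$ satisfies the principal minor expansion
$$\det(Q+\Lambda)=\sum_{B\subseteq[k]}\det(Q_{BB})\prod_{s\notin B}\Lambda_{ss}.$$
Take $Q=G+Yxf^\top=Y(Y^\top+xf^\top)$ for an arbitrary $f\in\mathbb R^k$. Minors indexed by dependent rows of $Y$ vanish. Applying the matrix determinant lemma to the remaining minors and to the left side gives
$$1+f^\top\alpha=\sum_{B\text{ independent}}p_B\big(1+f_B^\top\alpha^B(x)\big),\qquad p_B=\frac{\det(G_{BB})\prod_{s\notin B}\Lambda_{ss}}{\det(G+\Lambda)}\ge0.$$
Setting $f=0$ shows that $\sum_Bp_B=1$. So $\alpha$ is a convex combination of the vectors $\alpha^B(x)$ padded with zeros, and $\|\alpha\|_1\le\chi$. For sharpness, take the $x_s$ to be a maximizing set $B$ in (2) and let $\lambda\to0$. ∎

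For Remark 1, note that $\chi$ is invariant under common scaling. Let $Y$ have the rows $B$, and let $Y'$ be $Y$ with row $i$ replaced by $x$. Cramer's rule and Cauchy–Binet give
$$\alpha_i^B(x)=\frac{\sum_J\det Y_J\det Y'_J}{\sum_J(\det Y_J)^2},$$
where $J$ ranges over sets of $|B|$ columns. Integers satisfy $|j|\le j^2$, so $|\alpha_i^B(x)|\le\Delta$.

### A.3 Proof of Theorem 1

Write $x^\top V_{t-1}^{-1}B_t=\sum_{s<t}\alpha_sX_s^\top(\theta_s-\theta_t)$ with $\alpha_s=\gamma^{t-1-s}x^\top V_{t-1}^{-1}X_s$. Use Lemma 1 for the last $n$ terms and $|\alpha_s|\le\gamma^n$ for the older ones:
$$|x^\top V_{t-1}^{-1}B_t|\le\chi\sum_{p=\max\{1,t-n\}}^{t-1}\|\theta_{p+1}-\theta_p\|_2+2T^{-7}.$$
The right side sums over $t$ to at most $\chi nP_T+1$. Combine this with (6) and (8). ∎

## B Analysis of Smooth Arm Sets

### B.1 Proof of Lemma 2

The function $F_t$ is convex and positively homogeneous. Hence $U_t\ge0$ and $F_t(x)\le U_t\|x\|_{\mathcal X}$ for all $x$. For $y\in\mathcal X$, the triangle inequality gives
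$$U_t-\beta_{t-1}w_t+\beta_{t-1}\tau\|y\|_{V_{t-1}^{-1}}\le\frac{F_t(X_t+\tau y)+F_t(X_t-\tau y)}2\le U_t\big(1+\varrho(\tau)\big).$$
Rearrange and maximize over $y$. ∎

### B.2 Proof of Theorem 2

Work on $\mathcal E$. If $(2\beta_{t-1}+A_t)w_t\ge1$, then $\mathrm{reg}_t\le2\le2(2\beta_{t-1}+A_t)w_t$. Otherwise (7) gives $U_t\le2$, and we insert Lemma 2 into (6). In both cases,
$$\mathrm{reg}_t\le4\beta_{t-1}w_t+\frac{2A_t}\tau\Big(w_t+\frac{2\varrho(\tau)}{\sqrt d}\Big).$$
Minkowski's inequality gives
$$A_t\le\sqrt W\sum_{p<t}\gamma^{(t-1-p)/2}\|\theta_{p+1}-\theta_p\|_2 .$$
We have $\sum_{t>p}\gamma^{(t-1-p)/2}\le2W$. Splitting the rounds after $p$ into blocks of length $\lceil W\rceil$ and applying Lemma 8 gives $\sum_{t>p}\gamma^{(t-1-p)/2}w_t\le C\sqrt{Wd\ell}$. Therefore
$$\sum_tA_t\le2W^{3/2}P_T,\qquad \sum_tA_tw_t\le C\sqrt{d\ell}\,WP_T .$$
Together with (8), these prove the first claim. For the second, take $\tau=(d/\sqrt W)^{1/q}$ when $W\ge d^2$. When $W<d^2$, the bound $R_T\le2T$ suffices. ∎

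## C Analysis of Polygons and the Circle

Here $d=2$ and $T$ is large. The symbol $o(1)$ denotes a quantity bounded by a function of $T$ alone that tends to zero. Since the hull of the arms contains the disc of radius $1/2$,
$$\min\{\sigma_t,\ U_t/\beta_{t-1}\}\ge\tfrac12\lambda_{\min}(V_{t-1})^{-1/2}.\tag{9}$$
Define the optimistic parameter $\tilde\theta_t=\hat\theta_t+\beta_{t-1}V_{t-1}^{-1}X_t/w_t$. Every arm satisfies $x^\top\tilde\theta_t\le F_t(x)\le U_t=X_t^\top\tilde\theta_t$, and $U_t>0$. Hence
$$\angle(X_t,\tilde\theta_t)\le\pi/K,\qquad \|\tilde\theta_t-\hat\theta_t\|_{V_{t-1}}=\beta_{t-1}.\tag{10}$$

Sections C.1–C.3 assume $K\ge\ell^{10}$ and $W\ge\ell^{40}$. We set
$$\delta=W^{-1/4}+1/K\le2\ell^{-10},\qquad \omega=\ell^2\delta .$$

### C.1 Excitation and Settling

**Lemma 4.** *The following hold on $\mathcal E$.*

*(a) For every parameter sequence and every $t\ge\lceil W\rceil$, $\lambda_{\min}(M_t)\ge c/(\ell\delta^2)$.*

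*(b) Let $u$ be an arm and $\rho\in[1/4,1]$. If $\theta_s=\rho u$ for $\max\{0,t-n\}<s\le t$, then*
$$\sum_{s\le t}\gamma^{t-s}\|X_s-u\|_2^4\le C\ell^2,\qquad\sum_{s\le t}\gamma^{t-s}\|X_s-u\|_2^2\le C\ell^2\delta^{-2}\le C\ell^2\delta^2W .$$

*Proof.* (a) By Lemma 8, one of the last $\lceil W\rceil$ rounds, say $s$, has $w_s\le C\sqrt{\ell/W}\le C\sqrt\ell\,\delta^2$. By (7), $U_s/\beta_{s-1}\le C\sqrt\ell$. Lemma 2 with $\tau=\delta$, together with (3), gives $\sigma_s\le C\sqrt\ell\,\delta$. Now use (9) and $V_t\succeq\gamma^{\lceil W\rceil}V_{s-1}\succeq V_{s-1}/8$. Subtracting the regularizer $2I$ changes only the constant.

(b) Rounds $s\le t-n/2$ contribute $O(T^{-3})$ to the first sum. Later rounds have $A_s=O(T^{-3/2})$, so (6) gives
$$\rho\|X_s-u\|_2^2/2=\mathrm{reg}_s\le C\sqrt\ell\,w_s+O(T^{-3/2}).$$
Squaring and applying Lemma 8 blockwise proves the first bound.

The second sum is at most $C\ell\sqrt W$ by Cauchy–Schwarz. It is also at most $C\ell^2K^2$, because distinct arms are at distance at least $4/K$. Finally, $\min\{\sqrt W,K^2\}\le4\delta^{-2}$. ∎

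### C.2 Dynamics under Growing Rewards

For $t>\lceil W\rceil$, describe the state before round $t$ by
$$M_{t-1}=N\begin{pmatrix}1&\bar z\\ \bar z&\bar z^2+v\end{pmatrix},\qquad \binom ab=2M_{t-1}^{-1}\sum_{s<t}\gamma^{t-1-s}X_sX_s^\top\theta_s .$$
Thus $\bar z$ and $v$ play the role of the mean and variance of past slopes, and $(a,b)/2$ is the noise-free estimate. Define
$$\bar y=a+b\bar z,\qquad \zeta=b/a,\qquad \mu=\zeta-\bar z,\qquad z=X_{t,2}/X_{t,1},\qquad m=z-\bar z .$$
So $\mu$ is the lead of the estimated best slope over the past average, and $m$ is the lead of the slope actually played.

Suppose that $\mathcal E$ holds, $a\in[1/2,2]$ and $|\zeta|\le1$. Apply (5) with $\vartheta=(a,b)/2$, for which $B_t(\vartheta)=0$. With (10) and Lemma 4(a), this gives $\|\tilde\theta_t-\vartheta\|_2\le C\ell\delta$. Consequently,
$$X_{t,1}>0,\qquad |m-\mu|=|z-\zeta|\le C\ell\delta=o(\omega).\tag{11}$$

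Let primes denote the next state. With $N'=\gamma N+X_{t,1}^2$ and $g=X_{t,1}^2/N'$, the update of $M$ reads
$$\bar z'=\bar z+gm,\qquad v'=(1-g)(v+gm^2).\tag{12}$$
If $\theta_t=ye_1/2$, put $\kappa=y-\bar y$, $\phi=\kappa-bm$ and $h=g/(v+gm^2)$. The Sherman–Morrison formula gives
$$\bar y'=\bar y+g\kappa,\qquad (a',b')=(a,b)+h\phi\,(v-\bar zm,\ m),$$
$$\zeta'-\zeta=\frac{h\phi}{a'}\big[m(1+\zeta\bar z)-\zeta v\big].\tag{13}$$

Fix a sufficiently small absolute constant $\nu>0$. Constants in $O(\nu)$ do not depend on $\nu$. Call a state *ready* if
$$a>0,\quad N\ge(1-\nu)W,\quad|\bar y-1|\le\nu\omega,\quad \bar z^2+\zeta^2+v\le\nu^2\omega,\quad\mu\ge\omega .$$
A *ramp* is a stretch of rounds $j=0,\dots,\lceil2\nu W/\omega\rceil$ with parameter $\frac12(1+\omega+j\omega/W)e_1$.

**Lemma 5.** *On $\mathcal E$, a ramp that starts in a ready state incurs regret at least $cW/\omega$.*

*Proof.* We show by induction that the following hold as long as $\bar z\le\nu$:

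1. $a>0$, $N\ge(1-\nu)W$ and $|\kappa-\omega|\le2\nu\omega$;
2. $\mu\ge\omega$ and $\bar z\ge-\nu\sqrt\omega$;
3. $\mu\zeta\le1.1\,\omega$;
4. $v\le0.7\,\omega$.

They hold in a ready state. Assume that they have held up to the current round.

**One-step estimates.** Since $\zeta=\mu+\bar z$, items 2 and 3 give $\mu\le1.06\sqrt\omega$, $|\zeta|\le2\nu$ and $|\mu\zeta|\le1.1\omega$. Also $a=\bar y/(1+\zeta\bar z)=1+O(\nu)$. So (11) applies, and
$$m=(1+o(1))\mu\in(0,1.1\sqrt\omega],\qquad \phi=\kappa-a\zeta m=\omega-\mu\zeta+O(\nu\omega).$$
Since $Nv\ge\lambda_{\min}(M_{t-1})$, Lemma 4(a) gives $h\le2/(Nv)=o(1)$. Moreover, $g\le2/W=o(\omega)$. Hence each of $a$, $\zeta$, $\bar z$, $\mu$ and $\mu\zeta$ changes by $o(\omega)$ in one round. Finally, $|\zeta v|=O(\nu)m$, so (12) and (13) give
$$\zeta'-\zeta=(1+O(\nu))\,\frac{\phi}{v+gm^2}\,(\bar z'-\bar z),\qquad \bar z'>\bar z.\tag{14}$$

**Item 1.** We have $a'=1+O(\nu)>0$ and $X_{t,1}^2=1/(1+z^2)\ge1-\nu$. Hence $N'\in[(1-\nu)W,W]$ and $gW\in[1-\nu,1/(1-\nu)]$. Now $\kappa'=(1-g)\kappa+\omega/W$ is a convex combination of $\kappa$ and $\omega/(gW)$. Both lie within $2\nu\omega$ of $\omega$.

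**Item 2.** The mean $\bar z$ increases. If $\mu>2\omega$, then $\mu'\ge\omega$ because steps are small. Otherwise $\phi=(1+O(\nu))\omega$, while $v+gm^2\le0.71\omega$. Then (14) gives $\zeta'-\zeta>\bar z'-\bar z$, that is, $\mu'>\mu$.

**Item 3.** If $\mu\zeta<1.05\omega$, the bound persists because steps are small. Otherwise $\zeta>0$ and $\phi<0$. Then (14) gives $\zeta'<\zeta$ and $0<\mu'<\mu$, so $\mu'\zeta'<\mu\zeta$.

**Item 4.** In every round so far, $v'-v\le gm^2\le1.1\sqrt\omega\,(\bar z'-\bar z)$. If $\bar z\le0.6\sqrt\omega$, summing from the start of the ramp gives $v'\le(0.66+O(\nu))\omega\le0.7\omega$. If $\bar z>0.6\sqrt\omega$, item 3 forces $\mu\le0.8\sqrt\omega$. Then $m^2\le0.7\omega$, and $v'\le(1-g)v+gm^2\le0.7\omega$.

**Regret.** By item 2, $\bar z$ increases by at least $0.9\omega/W$ per round, so it exceeds $\nu$ before the ramp ends. While $\bar z\in[\nu/2,\nu]$, item 3 gives $\mu\le2.2\omega/\nu$, so each increase is at most $3\omega/(\nu W)$. There are thus at least $\nu^2W/(7\omega)$ such rounds. In each of them $z\ge\nu/2$, which costs regret at least $\nu^2/20$. ∎

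### C.3 Proof of Lemma 3

Choose an arm $u=(\cos\varepsilon,-\sin\varepsilon)$ with $\varepsilon\in[\ell^4\delta,2\ell^4\delta]$.

**Lemma 6.** *After an arbitrary past, let the parameter equal $\frac12(\cos\varepsilon)u$ for $n$ rounds and then $\frac12e_1$ for $n$ rounds. On $\mathcal E$, at least a fraction $c\ell^{-5/2}$ of the rounds of the second stage start in a ready state.*

*Proof.* The vector $e_1-(\cos\varepsilon)u$ is orthogonal to $u$ and has length $\sin\varepsilon$. Lemma 4(b) therefore gives $A_t(e_1/2)\le C\varepsilon\ell/\delta$ throughout the second stage. By (5), in its $M_{t-1}^{-1}$ form, and Lemma 4(a),
$$\|(a,b)-e_1\|_{M_{t-1}}\le C\varepsilon\ell/\delta,\qquad\|(a,b)-e_1\|_2\le C\ell^{3/2}\varepsilon .$$
So $a=1+o(1)$, and (11) gives $|\zeta|,|z|\le C\ell^{3/2}\varepsilon$.

Combining this with Lemma 4(b) for the earlier arms yields $(M_{t-1})_{22}\le C\ell^3\varepsilon^2W$. Since $\mathrm{tr}\,M_{t-1}=(1-o(1))W$, we obtain $N=(1-o(1))W$ and
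$$\bar z^2+\zeta^2+v\le C\ell^3\varepsilon^2=o(\omega).$$
Cauchy–Schwarz also gives
$$|\bar y-1|=\frac{|e_1^\top M_{t-1}((a,b)-e_1)|}N\le\frac{C\varepsilon\ell}{\delta\sqrt W}\le C\varepsilon\ell\delta=o(\omega).$$
Hence a state in this stage is ready whenever $\mu\ge\omega$.

For any real $k$, the quadratic form of $M_{t-1}$ at $(k,1)$ equals $N((\bar z+k)^2+v)$. By Lemma 4(b), we thus have $|\bar z+\tan\varepsilon|\le C\ell\delta$ at the start of the second stage, and $|\bar z|\le C\ell\delta$ at its end. The increments $gm$ therefore sum to at least $\varepsilon/2$.

Rounds with $\mu<\omega$ contribute at most $4n\omega/W=o(\varepsilon)$ in total. Each other round contributes at most $C\ell^{3/2}\varepsilon/W$. So at least $cW\ell^{-3/2}$ of the $n$ rounds are ready. ∎

To prove Lemma 3, run $\lfloor P\rfloor$ episodes and then hold the parameter fixed. Each episode consists of:

1. $n$ rounds at $\frac12(\cos\varepsilon)u$;
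2. $J$ rounds at $\frac12e_1$, with $J$ uniform on $\{0,\dots,n-1\}$;
3. a ramp.

The delays $J$ are independent and drawn before play. Each episode uses path length at most $3\nu+\varepsilon\le1$. It lasts at most $W/\delta\le W^{5/4}\le T/P$ rounds, so all episodes fit. The best arm stays within angle $\varepsilon=O(\ell^{-6})$ of $e_1$.

Condition on the delays of earlier episodes. Given $J=j$, the state at the start of the ramp has the same law as the state after $j$ rounds of the second stage in Lemma 6. Averaging over $j$, it is ready with probability at least $c\ell^{-5/2}(1-1/T)$. Intersecting with $\mathcal E$ loses at most $1/T$.

By Lemma 5, each episode therefore has expected regret at least $cW/(\ell^{9/2}\delta)$. Sum over episodes and use $1/\delta\ge\frac12\min\{K,W^{1/4}\}$. Some fixed choice of delays achieves at least the average. ∎

### C.4 Proof of Theorem 3

Put $H=T/P$ and $W_*=\max\{(H/K)^{2/3},H^{4/7}\}$. Then
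$$\mathfrak R=T/\sqrt{W_*}=PW_*\min\{K,W_*^{1/4}\}.$$
The upper bound follows from (4) with $W=\max\{2,W_*\}$.

If $K\le\ell^{10}$ or $H\le\ell^{70}$, then $\mathfrak R\le\ell^{10/3}P^{1/3}T^{2/3}$, and Lemma 9 gives the lower bound. Assume otherwise. Then $W_*\ge\ell^{40}$ and $\mathfrak R\le T\ell^{-20}$. We treat four ranges of $W$.

**Case 1: $W\le\ell^2$.** Let $\theta_t\equiv e_1$, and fix $t>n$. Lemma 7 with $p=1/2$ gives $\|\hat\theta_t\|_2=O(\sqrt{\log\ell})$ with probability at least $1/2$. Since $\beta_{t-1}\ge2\sqrt\ell$, the selection rule then forces $w_t\ge\sigma_t-o(1)$.

Suppose that $X_{t-n},\dots,X_t$ were all within distance $\ell^{-3}$ of $e_1$. Then $V_{t-1}=\mathrm{diag}(2+W,2)+o(1)$, so $w_t\le3^{-1/2}+o(1)$ and $\sigma_t\ge2^{-1/2}-o(1)$. This is a contradiction. Every $n+1$ consecutive rounds therefore cost expected regret at least $\ell^{-6}/4$. Hence $\mathbb ER_T\ge cT\ell^{-9}\ge c\mathfrak R$.

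**Case 2: $\ell^2<W\le W_*$.** Let $\theta_t\equiv W^{-1/2}e_1$. On $\mathcal E$, (7) and (9) give
$$\lambda_{\min}(V_{t-1})^{-1/2}\le2W^{-1/2}+4w_t .$$
As in the proof of Lemma 4(a), it follows that $\lambda_{\min}(M_t)\ge cW/\ell$ for all $t\ge\lceil W\rceil$. Since $W\le T^{2/3}$,
$$W\sum_sX_{s,2}^2\ge\sum_t(M_t)_{22}\ge cTW/\ell .$$
Each round has $\mathrm{reg}_s\ge W^{-1/2}X_{s,2}^2/2$. Thus $R_T\ge cT/(\ell\sqrt W)\ge c\mathfrak R/\ell$ on $\mathcal E$.

**Case 3: $W_*<W\le\mathfrak R/P$.** Here $W\le H^{5/7}$, so Lemma 3 applies. Its bound increases with $W$ and is therefore at least $c\mathfrak R/\ell^5$.

**Case 4: $W>\mathfrak R/P$.** Choose two arms whose sum has norm $o(1)$, and let $n'=\min\{n,\lfloor T/2\rfloor\}$. The parameter is half of one of these arms, and it switches to half of the other every $n'$ rounds. It makes $k=\min\{\lfloor P\rfloor,\lfloor T/n'\rfloor-1\}$ switches in total, so $P_T\le P$.

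Work on $\mathcal E$, and consider a switch away from $u/2$ after round $t_0$. Lemma 4(b) applies at $t_0$, because $n'<n$ implies $k=1$. Let $N_0=\mathrm{tr}\,M_{t_0}$. Then $N_0\le\min\{W,n'\}$, $N_0\ge cn'/\ell$ and $N_0\ge c\ell^{40}$.

Put $\bar u=M_{t_0}u/N_0$. The fourth-moment bound gives $\|\bar u-u\|_2\le(C\ell^2/N_0)^{1/4}=o(1)$. For $t_0<t\le t_0+N_0/16$, we have $V_{t-1}\succeq V_{t_0}/2$, and so
$$\|\bar u\|_{V_{t-1}^{-1}}\le\sqrt{2/N_0},\qquad A_t(u/2)^2\le N_0/16+1 .$$
By (5) and (10),
$$\bar u^\top\tilde\theta_t\ge\tfrac12-o(1)-\sqrt{2/N_0}\,\Big(2\beta_{t-1}+\sqrt{N_0/16+1}\Big)>0 .$$
Using (10) again, $u^\top X_t\ge-o(1)$, so $\mathrm{reg}_t\ge1/4$ in each of these rounds. Summing over the switches gives $R_T\ge ckn'/\ell\ge c\min\{PW,T\}/\ell\ge c\mathfrak R/\ell$ on $\mathcal E$. ∎

## D Technical Lemmas

These three facts are standard.

**Lemma 7.** *For fixed $t$ and $p\in(0,1)$, with probability at least $1-p$,*
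$$\|\xi_t\|^2_{V_{t-1}^{-1}}\le2\log(1/p)+d\log\Big(1+d^{-2}\textstyle\sum_{j=0}^{t-2}\gamma^{2j}\Big).$$

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable vectors $Z_s$ and $\bar V=\lambda I+\sum_sZ_sZ_s^\top$, with probability at least $1-p$,
$$\Big\|\sum_s\eta_sZ_s\Big\|_{\bar V^{-1}}^2\le2\log(1/p)+\log\det(\bar V/\lambda).$$
Take $Z_s=\gamma^{t-1-s}X_s$ and $\lambda=d$. Use $\bar V\preceq V_{t-1}$, and bound the determinant through the trace. ∎

The event $\mathcal E$ uses $p=T^{-2}$ and a union bound over rounds. This avoids the difficulty with time-uniform weighted bounds identified by Wu (2026).

**Lemma 8.** *If $W\ge2$, then $\sum_{t\in I}w_t^2\le2d\log(8(1+T))$ for every interval $I$ of at most $\lceil W\rceil$ rounds.*

*Proof.* Since $V_t\succeq\gamma(V_{t-1}+X_tX_t^\top)$, we have $\det V_t\ge\gamma^d(1+w_t^2)\det V_{t-1}$. Telescope, using $dI\preceq V_t\preceq(d+T)I$, $\gamma^{\lceil W\rceil}\ge1/8$ and $w_t^2\le2\log(1+w_t^2)$. ∎

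**Lemma 9** (after Besbes et al., 2014). *Let $\mathcal X$ have diameter $D$, let $1\le P\le T$, and let the noise be standard Gaussian. Every learner has $\mathbb ER_T\ge cDP^{1/3}T^{2/3}$ on some sequence with $P_T\le P$.*

*Proof.* Let $u$ be a unit vector along a diameter, and let $k=\lceil(T/P)^{2/3}\rceil$. On successive blocks of $k$ rounds, set $\theta_t=\pm u/(4\sqrt k)$ with independent fair signs. The path length is at most $P$.

Within a block, the two laws of the observations have KL divergence at most $1/8$, and hence total variation distance at most $1/4$. The regrets of any arm under the two signs sum to $D/(4\sqrt k)$. Each round therefore has average regret at least $3D/(32\sqrt k)$. ∎
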